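# BLIND JUMPS FOR EVERY LINK: HOW SINGLE-SAMPLE LISTS SET THE COST OF ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does it cost to recover a junta in $R$ batches of statistical queries (SQs) when its link has no square-integrable likelihood ratio? The known answer, the batch-leap exponent $\mathrm{BLeap}_R$, assumes such a ratio and can fail without it. We prove a round law for every link. For bounded queries, the tolerance needed at a given query budget is set by how well one sample can list the candidates for the hardest jump of the best schedule. The bounds match up to one factor $\log n$ in the query count and constants that depend only on the latent dimension. The link may be noiseless, singular, heavy-tailed, or dependent on the ambient dimension $n$. For a fixed link and fixed small tolerance, we determine the query count up to constants. Its exponent is a new invariant, the singular batch leap, in which singular coordinates are free. We also extend the known relative-$L_2$ law to all links. In examples, singular coordinates replace a round of adaptivity, and heavy tails produce non-integer cost exponents.

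## 1 INTRODUCTION

In junta recovery, a label $Y$ depends on $P$ hidden coordinates $X_{\iota(1)},\dots,X_{\iota(P)}$ of a product vector of length $n$. Joshi et al. (2024) found the nonadaptive and fully adaptive SQ exponents of this task. *The Price of a Blind Jump* (Anonymous, 2026), cited below as [BJ], treats every round budget. Its Theorem 2.2 shows that the optimal value of $q/\tau^2$, for $q$ queries of tolerance $\tau$ in $R$ batches, is $\Theta(n^{\mathrm{BLeap}_R})$.

Both lower bounds assume a square-integrable likelihood ratio. This excludes every noiseless label with a continuous distribution, and the assumption affects the answer. For Gaussian inputs and $Y=X_{\iota(1)}\operatorname{sign}(X_{\iota(2)}X_{\iota(3)})$, almost surely

$$\sum_{j=1}^n \mathbf 1\{|X_j|=|Y|\}\operatorname{sign}(YX_j)=\operatorname{sign}(X_{\iota(2)}X_{\iota(3)}). \tag{1}$$

The left side can be computed without knowing $\iota$. A query can therefore locate one coordinate from its own sample and cancel it immediately. With one batch, this link needs $\Theta(n^2)$ bounded queries, although $\mathrm{BLeap}_1=3$.

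In general, one sample only narrows the hidden coordinates to a list of candidates. We show that the quality of these lists determines SQ complexity.

### 1.1 Results and contributions

**Theorem 1.1 (Round laws for arbitrary links, informal).** *The following hold with no regularity assumption on the link.*

(i) *With about $\ell$ bounded queries in $R$ batches, the largest usable tolerance is of order $\Lambda_R(\ell)$, an explicit single-sample list advantage. The optimal $q/\tau^2$ is $\Lambda_R(1)^{-2}$ up to a factor $O_P(\log n)$.*

(ii) *For a fixed link and fixed small tolerance, the optimal number of bounded queries is $\Theta(n^{k}+\log n)$, where $k$ is the singular batch leap $\mathrm{SLeap}_R$.*

(iii) *For the relative-$L_2$ oracle, the law of [BJ] holds once interactions of infinite energy are given width zero.*

Part (iii) contains Theorem 2.2 of [BJ] and follows its method. Parts (i) and (ii) are the main contributions. They need a different estimate, because the second moment used in that method can be infinite.

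## 2 COMPONENTS, SCHEDULES, AND LISTS

### 2.1 Links and two oracles

Let $\mathcal X,\mathcal Y$ be standard Borel spaces and $\mu$ a probability law on $\mathcal X$. A *link* is any known law $\rho$ of $(Y,Z_1,\dots,Z_P)$ with $Z\sim\mu^P$. For an injection $\iota:[P]\to[n]$, the target $\nu^\iota$ gives $(Y,X_{\iota(1)},\dots,X_{\iota(P)})$ the law $\rho$ and draws the other coordinates independently from $\mu$.

For $B\subseteq[P]$, the law $\nu^\iota_B$ replaces $X_{\iota(i)}$ by a fresh draw for each $i\notin B$. Write $\rho_y$ for the label marginal and $\nu_0=\rho_y\otimes\mu^n$.

A query is a measurable function $\phi(y,x)$, and the oracle approximates $\mathbb E_{\nu^\iota}\phi$.

- The **bounded oracle** (Kearns, 1998) accepts $\phi$ with values in $[-1,1]$ and errs by at most $\tau$.
- The **relative oracle** accepts $\phi$ that is square-integrable under $\nu_0$ and integrable under every $\nu^\iota_B$. It errs by at most $\tau\|\phi\|_{L_2(\nu_0)}$. Under the assumptions of [BJ], the second condition is automatic and this is the oracle used there.

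An $R$-batch learner fixes all queries of a batch before seeing any of their answers. It asks at most $q$ queries in total. It *succeeds* if it outputs $\iota([P])$ with probability at least $2/3$, for every $\iota$ and every oracle obeying the error bound.

Throughout, $n\ge 8P$ and $m=\lfloor n/(2P)\rfloor\ge4$. Logarithms are natural.

### 2.2 Signed components

For $U\subseteq[P]$, define a signed measure on $\mathcal Y\times\mathcal X^U$ by

$$\rho_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\mathrm{Law}(Y,Z_V)\otimes\mu^{U\setminus V}. \tag{2}$$

Let $E_i$ integrate the $i$th argument of a function against $\mu$. For bounded $g$,

$$\int g\,d\rho_U=\mathbb E\Big[\Big(\prod_{i\in U}(1-E_i)g\Big)(Y,Z_U)\Big]. \tag{3}$$

Call a nonempty $U$ *detectable* if $\rho_U\neq0$. When the likelihood ratio $L=d\rho/d(\rho_y\otimes\mu^P)$ exists, the density of $\rho_U$ is its ANOVA component $L_U$. The definition therefore extends that of [BJ, Lemma E.1]. The link is *fully detectable* if its detectable sets cover $[P]$.

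Let $\rho^\iota_U$ place $\rho_U$ on the label and the coordinates $\iota(U)$, with independent copies of $\mu$ elsewhere. Möbius inversion gives

$$\nu^\iota_B=\sum_{U\subseteq B}\rho^\iota_U. \tag{4}$$

### 2.3 Schedules and singular width

A *jump* is a pair $(U,J)$ with $\varnothing\ne J\subseteq U\subseteq[P]$. It represents using the interaction $U$ while the positions of $J$ are still unknown.

A *schedule* assigns each $i\in[P]$ a round $r(i)\in[R]$ and a set $U_i\ni i$. Its jumps are $(U_i,J_i)$, where

$$J_i=\{j\in U_i:r(j)\ge r(i)\}.$$

For a function $d$ on jumps, put

$$\mathrm{Width}_R(d)=\min_{\text{schedules}}\ \max_i\ d(U_i,J_i).$$

Let $d_0(U,J)=|J|$ for detectable $U$, and $d_0=\infty$ otherwise. Then $\mathrm{Width}_R(d_0)=\mathrm{BLeap}_R$. This is the certificate form of the batch leap [BJ, Proposition D.2], with one set retained per coordinate.

A Borel set $N\subseteq\mathcal Y\times\mathcal X^U$ is *$i$-thin* if $E_i\mathbf 1_N$ vanishes identically. It is *$S$-thin* if it is $i$-thin for every $i\in S$. An irrelevant coordinate placed in a thin position almost surely misses $N$.

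**Definition 2.1 (Singular batch leap).** With $\min\varnothing=\infty$, set

$$d_*(U,J)=\min\{|J\setminus S|: S\subseteq J,\ \rho_U(N)\ne0\text{ for some $S$-thin }N\},$$

and $\mathrm{SLeap}_R=\mathrm{Width}_R(d_*)$.

Taking $S=\varnothing$ shows that $\mathrm{SLeap}_R\le\mathrm{BLeap}_R$. If $\rho\ll\rho_y\otimes\mu^P$, every $i$-thin set is null for $\rho_U$, and the two widths agree.

### 2.4 Single-sample lists

Fix a jump $(U,J)$. Give each $i\in J$ a row of $m$ candidate coordinates, and let

$$\Omega=\mathcal Y\times\mathcal X^{U\setminus J}\times\mathcal X^{J\times\mathbb Z_m}.$$

For $\omega=(y,z_{U\setminus J},(x_{i,j}))$ and $\theta\in\mathbb Z_m^J$, write $\omega[\theta]=(y,z_{U\setminus J},(x_{i,\theta_i})_{i\in J})$. Let $\lambda_\theta$ be the signed measure on $\Omega$ that is $\rho_U$ on the entries $\omega[\theta]$ and independent $\mu$ on all others.

A *soft list of size $\ell\ge1$* is a measurable map $w:\Omega\to[-1,1]^{\mathbb Z_m^J}$ with $\sum_\theta w_\theta(\omega)^2\le\ell$ for all $\omega$. The indicator of an ordinary list of at most $\ell$ candidates is an example.

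**Definition 2.2 (List advantage).** Taking the supremum over soft lists of size $\ell$, define

$$\kappa_{U,J}(\ell)=\sup_w\ m^{-|J|}\sum_\theta\int w_\theta\,d\lambda_\theta,\qquad 
\Lambda_R(\ell)=\max_{\text{schedules}}\ \min_i\ \kappa_{U_i,J_i}(\ell).$$

The supremum can be evaluated pointwise. If $a_\theta=d\lambda_\theta/d\xi$ for a common dominating measure $\xi$, then

$$\kappa_{U,J}(\ell)=m^{-|J|}\int \max_{\|w\|_\infty\le1,\ \|w\|_2^2\le\ell}\langle a(\omega),w\rangle\,d\xi(\omega). \tag{5}$$

The integrand is the classical $K$-functional between the $1$-norm and the Euclidean norm. For integer $\ell$, it is comparable to the sum of the $\ell$ largest $|a_\theta|$ plus $\sqrt\ell$ times the Euclidean norm of the rest (Holmstedt, 1970). At $\ell=1$ it equals $\|a\|_2$.

## 3 MAIN RESULTS

### 3.1 Every link: list advantage becomes tolerance

**Theorem 3.1 (Link-uniform round law).** *Consider the bounded oracle, any link, any $R\ge1$, any $n\ge8P$, and any real $\ell\ge1$. Put $C_P=9P^2P!\,(64P)^P$.*

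(i) *If $0<\tau<2^{-P-4}\Lambda_R(\ell)$, a deterministic $R$-batch learner succeeds with $q\le C_P\,\ell\log n$.*

(ii) *If $\tau\ge3^P\Lambda_R(\ell)$, every successful randomized $R$-batch learner has $q\ge \ell/(3\cdot2^P)$.*

No constant depends on the link, which may therefore vary with $n$. If full detectability fails, then $\Lambda_R\equiv0$, and part (ii) rules out recovery.

**Corollary 3.2 (Query–precision cost).** *For a fully detectable link, let $\mathrm{Cost}_R$ be the infimum of $q/\tau^2$ over successful $R$-batch learners with the bounded oracle. Then*

$$\frac{1}{4\cdot18^P\,\Lambda_R(1)^2}\le\mathrm{Cost}_R\le\frac{4^{P+4}C_P\log n}{\Lambda_R(1)^2}.$$

*Proof.* Part (i) with $\ell=1$ gives the upper bound. Dividing a soft list by $\sqrt\ell$ shows that $\Lambda_R(\ell)\le\sqrt\ell\,\Lambda_R(1)$. For a successful learner, part (ii) with $\ell=4\cdot2^Pq$ forces

$$\tau<3^P\Lambda_R(\ell)\le3^P\sqrt{4\cdot2^Pq}\,\Lambda_R(1).\qquad\square$$

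### 3.2 Fixed links: singular coordinates are free

**Theorem 3.3 (Exact exponent at fixed tolerance).** *Fix $R$ and a fully detectable link, and let $k=\mathrm{SLeap}_R$. There is $\tau_0>0$ such that, for each fixed $\tau\in(0,\tau_0]$, the least number of bounded queries for a successful randomized $R$-batch learner is*

$$\Theta(n^k)\quad\text{if }k\ge1,\qquad\qquad\Theta(\log n)\quad\text{if }k=0.$$

*The implied constants may depend on the link and on $\tau$.*

In particular, absolute continuity alone gives the query count $\Theta(n^{\mathrm{BLeap}_R})$.

### 3.3 Relative tolerance: infinite energy is free

Let $\chi_U$ be the $L_2(\rho_y\otimes\mu^U)$ norm of the density of $\rho_U$, with $\chi_U=\infty$ if no square-integrable density exists. Define

$$d_2(U,J)=\begin{cases}\infty,&\chi_U=0,\\ |J|,&0<\chi_U<\infty,\\ 0,&\chi_U=\infty.\end{cases}$$

**Theorem 3.4 (Relative round law).** *Fix $R$ and a fully detectable link, and let $k=\mathrm{Width}_R(d_2)$. With the relative oracle, a deterministic $R$-batch learner succeeds at constant tolerance using $O(n^k+\log n)$ queries. If $k\ge1$, every successful randomized $R$-batch learner has $q/\tau^2=\Omega(n^k)$.*

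A square-integrable likelihood ratio makes every $\chi_U$ finite. Then $d_2=d_0$, and we recover [BJ, Theorem 2.2]. In general, the three widths differ.

**Proposition 3.5 (Three different widths).** *Let $\mu=N(0,1)$, $1\le s<P$, and*

$$Y=Z_1\cdots Z_s\operatorname{sign}(Z_{s+1}\cdots Z_P).$$

*Then $\mathrm{BLeap}_1=P$, while $\mathrm{SLeap}_R=P-s$ and $\mathrm{Width}_R(d_2)=0$ for every $R$.*

### 3.4 Hidden rungs with arbitrary noise

We move the hidden-rung staircase of [BJ] to the circle $\mathbb R/\mathbb Z$, with uniform law $\mu$. Let $P=bD$ and $A_t=[bt]$. With independent $T\sim\mathrm{Unif}[D]$ and $\epsilon\sim\eta$, set

$$Y=\sum_{i\in A_T}Z_i+\epsilon\pmod 1.$$

The noise law $\eta$ is arbitrary. Define

$$\Phi(\delta)=\sup\Big\{\int v\,d(\eta-\mu):\ |v|\le1,\ \int v^2d\mu\le\delta\Big\}.$$

**Proposition 3.6 (Noise profile).** *With $k=b\lceil D/R\rceil$,*

$$\frac{\Phi(\ell/m^k)}{4D}\le\Lambda_R(\ell)\le\frac{\Phi(\ell/m^k)}{D}.$$

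*For fixed $b,D,\alpha$, this gives the following costs, up to a factor $O(\log n)$.*

| Noise law | $\mathrm{Cost}_R$ |
|---|---|
| No noise | $1$ |
| Uniform on $[0,\sigma]$, with $0<\sigma=\sigma(n)\le1/2$ | $\max\{1,\sigma n^k\}$ |
| Density $\alpha x^{\alpha-1}$ on $(0,1)$, with $0<\alpha<1/2$ | $n^{2\alpha k}$ |

The second row describes the transition from noisy to noiseless labels. In the third, the cost exponent can be any number in $(0,k)$, although the query count at fixed small tolerance remains $\Theta(n^k)$.

## 4 CONSTRUCTIVE RECOVERY ALGORITHMS

All three upper bounds use one decoder. A query *separates* $\iota$ from $\iota'$ if no answer is legal for both. A family of queries *certifies* $(\iota,i)$ if, for every $\iota'$ whose image omits $\iota(i)$, some member separates $\iota$ from $\iota'$.

Fix a schedule. Suppose that for each $i$ and each injection $c:U_i\setminus J_i\to[n]$ we have a family $\mathcal F_{i,c}$ of at most $q_0$ queries.

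**Algorithm 4.1 (CommonSupport).** Start with $K_0=\varnothing$. In batch $t$, submit $\mathcal F_{i,c}$ for every $i$ with $r(i)=t$ and every $c$ with image in $K_{t-1}$. Let $K_t$ be the intersection of the images of all injections for which every answer so far is legal. Output $K_R$.

**Lemma 4.2 (Decoding).** *The algorithm uses at most $P\cdot P!\,q_0$ queries. It outputs $\iota([P])$ if, for each $i$, the family with $c=\iota|_{U_i\setminus J_i}$ certifies $(\iota,i)$.*

*Proof.* The true injection always survives, so $K_{t-1}\subseteq K_t\subseteq\iota([P])$. Hence there are at most $P!$ choices of $c$ for each $i$. Suppose $K_{t-1}$ contains $\iota(j)$ whenever $r(j)<t$. For $r(i)=t$, the correct $c$ is then used. Every injection omitting $\iota(i)$ is eliminated, so $\iota(i)\in K_t$. Induction finishes the proof. $\square$

For Theorem 3.1, each query is a centered version of a clipped, sparse, random signed sum of the entries of a soft list.

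## 5 RELATED WORK AND SCOPE

**The direct predecessors.** Detectable sets and the relative oracle come from Joshi et al. (2024), who also trade queries against tolerance for that oracle. The batch leap, its schedules, and the hidden-rung construction come from [BJ]. Lemma C.1 is an abstract form of the truncated-oracle argument of [BJ], and Algorithm 4.1 borrows its enumeration of carrier roles. The new ingredients are the two-sided list estimate and the singular width.

**Links without finite energy.** Vempala and Wilmes (2019) showed that nondegenerate finite classes of noiseless real functions can be learned with logarithmically many queries. Joshi et al. cite this to explain their assumption. Theorem 3.3 places that phenomenon at width zero and determines the intermediate cases. The recent multi-index leap lower bounds of Latourelle-Vigeant and Misiakiewicz (2026) also assume finite chi-squared divergence. Diakonikolas et al. (2023) removed such an assumption from lower bounds for non-Gaussian component analysis. For juntas, removing it changes the exponent.

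**General SQ dimensions.** Feldman (2017) characterizes arbitrary search problems by optimizing over reference laws, priors, and queries. His upper bound loses a KL radius divided by $\tau^2$ and does not respect a prescribed round budget. Lemmas B.1 and B.2 can be read as evaluating his covered fractions and randomized covers for a single jump. Our derandomization by a union bound is the same as his.

**Probabilistic tools.** The $K$-functional governs Rademacher tails (Montgomery-Smith, 1990). Related interpolation norms describe sums of independent variables and U-statistics (Johnson & Schechtman, 1989; Rzeszut, 2019). We use standard row-by-row symmetrization (de la Peña & Giné, 1999), color coding (Alon et al., 1995), and pooled tests as in superimposed codes (Kautz & Singleton, 1964).

**Scope.** The link is known, and we count queries without bounding the time needed to evaluate or decode them. The factor $\log n$ in Theorem 3.1(i) cannot be removed for all links. The noiseless circle link has $\Lambda_R(1)\ge1/(4D)$ but needs $\Omega(\log n)$ queries at fixed tolerance. We have not optimized the dependence on $P$.

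## 6 CONCLUSION

The round structure of junta recovery persists for arbitrary links, with each jump priced by its single-sample list advantage. At fixed tolerance, the exponent of a jump counts the fresh coordinates that a singularity does not reveal. At smaller tolerances, the tails of the likelihood ratio also matter, and the cost exponent need not be an integer.

# APPENDIX

## A PROOF STRATEGY AND NOTATION

Appendix B converts queries into lists and lists into queries. Appendix C combines these conversions across rounds to prove Theorem 3.1. Appendices D and E prove Theorems 3.3 and 3.4, and Appendix F computes the examples.

For a signed measure $\lambda$, we write $|\lambda|$ for its variation and $\|\lambda\|$ for the total mass of $|\lambda|$. Equation (2) gives $\|\rho_U\|\le2^{|U|}$. For an injection $\mathbf j:U\to[n]$, write $x_{\mathbf j}=(x_{j_l})_{l\in U}$.

We repeatedly use the following fact.

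**Sampling principle.** Suppose a random query separates each pair $(\iota,\iota')$ in some collection with probability at least $p$. Then a fixed family of $\lceil2Pp^{-1}\log n\rceil$ queries separates all these pairs. Indeed, there are at most $n^{2P}$ pairs, and that many independent draws miss a given pair with probability less than $n^{-2P}$.

## B LIST ADVANTAGE AND SINGLE QUERIES

Fix a jump $(U,J)$ and $\ell\ge1$, and write $\kappa=\kappa_{U,J}(\ell)$. For $h\in\mathbb Z_m^J$, let $h\omega$ be obtained by cyclically shifting the rows so that $(h\omega)[\theta+h]=\omega[\theta]$. This map carries $\lambda_\theta$ to $\lambda_{\theta+h}$.

### B.1 From a query to a list

**Lemma B.1 (Link-uniform truncation).** *For every measurable $\phi:\Omega\to[-1,1]$, the set*

$$\mathcal T=\Big\{\theta:\Big|\int\phi\,d\lambda_\theta\Big|>2^{|J|}\kappa\Big\}$$

*has density $\delta=|\mathcal T|/m^{|J|}<1/\ell$.*

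*Proof.* Suppose $\delta\ge1/\ell$. Let $s_\theta$ be the sign of $\int\phi\,d\lambda_\theta$, and put $\lambda=\sum_{\theta\in\mathcal T}s_\theta\lambda_\theta$. Then $\|\lambda\|>2^{|J|}|\mathcal T|\kappa$. We prove the opposite inequality.

**Discretization.** Choose increasing sequences of finite partitions generating the Borel sets of $\mathcal X$ and $\mathcal Y$. Each level gives a product partition $\mathcal P$ of $\Omega$. Together these form a generating algebra, so approximating a Hahn set of $\lambda$ gives

$$\|\lambda\|=\sup_{\mathcal P}\sum_{C\in\mathcal P}|\lambda(C)|.$$

Fix one level. On each product cell of $\mathcal Y\times\mathcal X^U$, let $f$ be its $\rho_U$ mass divided by its $\rho_y\otimes\mu^U$ mass. A cell with zero denominator has a null side and is null for every term of (2). Set $f=0$ there. By (3), $E_if=0$ for all $i\in U$.

Let $\zeta$ be the product of $\rho_y$ and copies of $\mu$ on $\Omega$, and set $a_\theta(\omega)=f(\omega[\theta])$. The measures $\lambda_\theta$ and $a_\theta\zeta$ agree on $\mathcal P$. Therefore

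$$\sum_{C\in\mathcal P}|\lambda(C)|=\mathbb E_\zeta\Big|\sum_{\theta\in\mathcal T}s_\theta a_\theta\Big|.$$

**Symmetrization.** Condition on everything except row $i$, and group the terms by the value of $\theta_i$. The groups $\xi_j$ are independent and centered. Comparison with an independent copy gives $\mathbb E|\sum_j\xi_j|\le2\mathbb E|\sum_j\varepsilon_{i,j}\xi_j|$, where the $\varepsilon_{i,j}$ are independent fair signs.

Apply this to each row in turn. The products $\prod_{i\in J}\varepsilon_{i,\theta_i}$ are orthonormal, so Cauchy–Schwarz over the signs yields

$$\mathbb E_\zeta\Big|\sum_{\theta\in\mathcal T}s_\theta a_\theta\Big|\le2^{|J|}\,\mathbb E_\zeta\|a\mathbf 1_{\mathcal T}\|_2. \tag{6}$$

**Constructing a list.** With $0/0=0$ and $h$ uniform in $\mathbb Z_m^J$, define

$$u^h=\frac{a\mathbf 1_{\mathcal T+h}}{\|a\mathbf 1_{\mathcal T+h}\|_2},\qquad w=\delta^{-1}\,\mathbb E_h u^h.$$

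Each $\theta$ lies in $\mathcal T+h$ with probability $\delta$. Hence $|w_\theta|\le1$, and Cauchy–Schwarz gives $w_\theta^2\le\delta^{-1}\mathbb E_h(u^h_\theta)^2$. Summing over $\theta$ gives $\|w\|_2^2\le1/\delta\le\ell$.

Thus $w$ is a soft list, and it is constant on the cells of $\mathcal P$. Since $\zeta$ is shift invariant,

$$m^{|J|}\kappa\ge\mathbb E_\zeta\langle w,a\rangle=\delta^{-1}\,\mathbb E_h\mathbb E_\zeta\|a\mathbf 1_{\mathcal T+h}\|_2=\delta^{-1}\,\mathbb E_\zeta\|a\mathbf 1_{\mathcal T}\|_2.$$

The right side of (6) is therefore at most $2^{|J|}|\mathcal T|\kappa$ at every level. This is the required contradiction. $\square$

### B.2 From a list to a query

**Lemma B.2 (Sparse signed hashing).** *There is a random function $\phi:\Omega\to[-1,1]$ such that, for every $\theta$,*

$$\Pr\Big\{\Big|\int\phi\,d\lambda_\theta\Big|\ge\frac\kappa8\Big\}\ge\frac1{4\ell}.$$

*Proof.* Assume $\kappa>0$, and choose a soft list of value at least $3\kappa/4$. Replace $w_\theta(\omega)$ by $\mathbb E_h w_{\theta+h}(h\omega)$. By convexity this is still a soft list, and now $\int w_\theta\,d\lambda_\theta\ge3\kappa/4$ for every $\theta$.

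Next change the sign of each $w_\theta$ pointwise to agree with a Hahn decomposition of $\lambda_\theta$. The constraints are unaffected, and

$$v_\theta:=\int w_\theta\,d\lambda_\theta=\int|w_\theta|\,d|\lambda_\theta|\ge3\kappa/4.$$

Draw independent $s_\theta$, equal to $1$ and $-1$ with probability $1/(2\ell)$ each and to $0$ otherwise. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, set

$$\phi=\operatorname{clip}\Big(\frac13\sum_\theta s_\theta w_\theta\Big).$$

Fix $\theta$, and let $G=\sum_{\theta'\ne\theta}s_{\theta'}w_{\theta'}$. At each $\omega$ we have $\mathbb E_sG^2\le1$, so $\Pr_s\{|G|>2\}\le1/4$. By Fubini and Markov, with probability at least $1/2$,

$$\int|w_\theta|\,\mathbf 1\{|G|>2\}\,d|\lambda_\theta|\le v_\theta/2. \tag{7}$$

Let $\phi^\pm=\operatorname{clip}((G\pm w_\theta)/3)$. Since clipping is monotone, $\phi^+-\phi^-$ is zero or has the sign of $w_\theta$. It equals $2w_\theta/3$ where $|G|\le2$. On the event (7), it follows that

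$$\int(\phi^+-\phi^-)\,d\lambda_\theta\ge v_\theta/3.$$

One of $\phi^\pm$ then has integral of magnitude at least $v_\theta/6\ge\kappa/8$. The independent variable $s_\theta$ selects it with probability $1/(2\ell)$. $\square$

## C GENERAL SQ ROUND COMPLEXITY

### C.1 Upper bound

*Proof of Theorem 3.1(i).* Take a schedule attaining $\Lambda_R(\ell)$. Fix $i$, its jump $(U,J)$, and an injection $c:U\setminus J\to[n]$. We construct $\mathcal F_{i,c}$.

Draw $\phi$ from Lemma B.2. For $l\in J$, let $E_l$ average all of row $l$. For $l\in U\setminus J$, let it average $z_l$. Put

$$\psi=2^{-|U|}\prod_{l\in U}(1-E_l)\phi.$$

Then $|\psi|\le1$ and $E_i\psi=0$. Independently draw a uniform injection $\pi:J\times\mathbb Z_m\to[n]\setminus\operatorname{im}c$. The random query is $\psi(y,x_c,x_\pi)$.

Fix $\iota$ extending $c$, and $\iota'$ whose image omits $\iota(i)$. Let $\mathcal E$ be the event that

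- $\pi$ puts $\iota(l)$ in row $l$ for each $l\in J$, and
- $\pi$ uses no other element of $\operatorname{im}\iota\cup\operatorname{im}\iota'$.

To bound its probability, assign the coordinates outside $\operatorname{im}c$ uniformly to as many slots, of which $|J|m\le n/2$ are table entries. Place the coordinates $\iota(J)$ first. Each lands in its own row with conditional probability at least $m/n\ge1/(4P)$. At most $2P-|U|$ coordinates of the two images remain. Each avoids the table with conditional probability at least $(n/2-2P)/n\ge1/4$. Hence $\Pr(\mathcal E)\ge(64P)^{-P}$.

On $\mathcal E$, row $i$ contains no coordinate of $\iota'$. The query therefore has mean zero under $\nu^{\iota'}$.

Let $\theta$ record the positions of $\iota(J)$ in the table. Under $\nu^\iota$, the entries $\omega[\theta]$ have the law of $(Y,Z_U)$, and all other entries are independent draws from $\mu$. Expanding the product defining $\psi$ and using (2), the mean is $2^{-|U|}\int\phi\,d\lambda_\theta$.

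With probability at least $(64P)^{-P}/(4\ell)$, the two means thus differ by at least $2^{-P-3}\Lambda_R(\ell)>2\tau$. The sampling principle gives a family of at most $9P(64P)^P\ell\log n$ queries that certifies $(\iota,i)$ for all $\iota$ extending $c$. Apply Lemma 4.2. $\square$

### C.2 Lower bound

Fix disjoint sets $I_1,\dots,I_P\subseteq[n]$ of size $m$, and draw $\iota(i)\in I_i$ independently and uniformly. Write $\mathsf n(\phi)=1$ for the bounded oracle and $\mathsf n(\phi)=\|\phi\|_{L_2(\nu_0)}$ for the relative oracle.

Fix $p>0$ and numbers $\tau_U\ge0$ with $\sum_U\tau_U\le\tau$. Call $(U,J)$ *blocked* if, for every admissible query and every value of $\iota|_{U\setminus J}$,

$$\Pr_{\iota|_J}\Big\{\Big|\int\phi\,d\rho^\iota_U\Big|>\tau_U\,\mathsf n(\phi)\Big\}\le p.$$

**Lemma C.1 (Blocked schedules).** *If every schedule contains a blocked jump, every successful $R$-batch learner has $q\ge1/(3\cdot2^Pp)$.*

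*Proof.* Let $H_0=\varnothing$. Form $H_t$ by adding to $H_{t-1}$ every $U\not\subseteq H_{t-1}$ for which $(U,U\setminus H_{t-1})$ is not blocked.

Suppose $H_R=[P]$. Assigning to each $i$ its entry time and a set that brought it in would give a schedule with no blocked jump. Hence some $i_0$ lies outside $H_R$. By construction, $(U,U\setminus H_{t-1})$ is blocked whenever $U\not\subseteq H_t$.

Consider an ideal run that answers batch $t$ with expectations under $\nu^\iota_{H_t}$, stopped if the learner tries to exceed $q$ queries. By induction, the queries of batch $t$ depend only on the learner's coins and $\iota|_{H_{t-1}}$. Given these, the remaining coordinates of $\iota$ are independent and uniform in their sets.

By (4), the error of an ideal answer in batch $t$ has magnitude

$$\Big|\sum_{U\not\subseteq H_t}\int\phi\,d\rho^\iota_U\Big|.$$

It exceeds $\tau\,\mathsf n(\phi)$ with conditional probability at most $2^Pp$. The expected number of illegal ideal answers is therefore at most $2^Ppq$.

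Let the actual oracle return the ideal answer when it is legal and the exact expectation otherwise. This oracle is always legal. Its run agrees with the ideal run except with probability at most $2^Ppq$.

The ideal output is independent of $\iota(i_0)$, and a correct output meets $I_{i_0}$ exactly in $\iota(i_0)$. Thus the ideal run is correct with probability at most $1/m\le1/4$. Success requires $2/3\le2^Ppq+1/4$, which implies the claim. $\square$

*Proof of Theorem 3.1(ii).* Take $p=1/\ell$ and $\tau_U=2^{|U|}\Lambda_R(\ell)$, so that $\sum_U\tau_U=3^P\Lambda_R(\ell)\le\tau$. Every schedule has a jump with $\kappa_{U,J}(\ell)\le\Lambda_R(\ell)$.

Given a bounded query, average out all input coordinates outside $\iota(U\setminus J)\cup\bigcup_{l\in J}I_l$. This gives $\tilde\phi:\Omega\to[-1,1]$ with $\int\phi\,d\rho^\iota_U=\int\tilde\phi\,d\lambda_\theta$, where $\theta$ encodes $\iota|_J$. Lemma B.1 shows that the jump is blocked. Apply Lemma C.1. $\square$

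## D SINGULAR WIDTH AT FIXED TOLERANCE

### D.1 Coordinatewise Lebesgue decomposition

For a finite positive measure $\gamma$ on $\mathcal Y\times\mathcal X^U$, let $\gamma_{-F}$ be its marginal with the coordinates $F$ removed.

**Lemma D.1 (Stratification).** *For $J\subseteq U$, the space has a Borel partition $(N^S)_{S\subseteq J}$ such that $N^S$ is $S$-thin and the restriction $\gamma^S=\gamma|_{N^S}$ satisfies*

$$\gamma^S\ll(\gamma^S)_{-F}\otimes\mu^F,\qquad F=J\setminus S.$$

*Proof.* Lebesgue decomposition gives a $(\gamma_{-i}\otimes\mu)$-null Borel set off which $\gamma\ll\gamma_{-i}\otimes\mu$. Its $i$-sections of positive $\mu$-measure lie over a $\gamma_{-i}$-null set, so deleting them changes it by a $\gamma$-null set. We obtain an $i$-thin set $N_i$ with $\gamma|_{N_i^c}\ll\gamma_{-i}\otimes\mu$.

Call a finite measure *$i$-regular* if it vanishes on all $i$-thin sets. Then $\gamma|_{N_i^c}$ is $i$-regular. The same construction shows that any $i$-regular $\gamma'$ satisfies $\gamma'\ll\gamma'_{-i}\otimes\mu$.

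Regularity passes to restrictions. It also passes to marginals that retain coordinate $i$, because the preimage of an $i$-thin set is $i$-thin. Removing coordinates one at a time, a measure $\gamma'$ that is $i$-regular for all $i\in F$ satisfies $\gamma'\ll\gamma'_{-F}\otimes\mu^F$.

Finally, let $N^S$ consist of the points for which $\{i\in J:\text{the point lies in }N_i\}=S$. $\square$

**Lemma D.2 (Short lists have small advantage).** *Suppose $d_*(U,J)\ge k\ge1$. For every $t>0$ there is $\varepsilon>0$, independent of $m$, such that $\kappa_{U,J}(\varepsilon m^k)\le t$ whenever $\varepsilon m^k\ge1$.*

*Proof.* Apply Lemma D.1 to $\gamma=|\rho_U|$. If $\gamma^S\neq0$, some Borel subset of $N^S$ has nonzero $\rho_U$ mass. That subset is $S$-thin, so $F=J\setminus S$ has at least $k$ elements.

Truncating the densities at a sufficiently large height $M$ gives

$$|\rho_U|\le\gamma'+M\sum_{S:\gamma^S\ne0}(\gamma^S)_{-F}\otimes\mu^F,\qquad\|\gamma'\|\le t/2.$$

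Place these measures on $\omega[\theta]$, as in the definition of $\lambda_\theta$. For a soft list $w$, the term $\gamma'$ contributes at most $t/2$ to $\int|w_\theta|\,d|\lambda_\theta|$.

The measure on $\Omega$ obtained from $(\gamma^S)_{-F}\otimes\mu^F$ has mass $\|\gamma^S\|$ and does not depend on $\theta_F$. For fixed $\theta_S$ and every $\omega$, Cauchy–Schwarz gives

$$m^{-|F|}\sum_{\theta_F}|w_\theta(\omega)|\le\sqrt{\varepsilon m^k/m^{|F|}}\le\sqrt\varepsilon.$$

Therefore $\kappa_{U,J}(\varepsilon m^k)\le t/2+2^PM\sqrt\varepsilon$. Choose $\varepsilon$ small. $\square$

### D.2 Proof of Theorem 3.3

**Lower bound.** Suppose $k\ge1$. Every schedule has a jump with $d_*\ge k$, and there are finitely many jumps. Lemma D.2 gives $\varepsilon>0$ with $\Lambda_R(\varepsilon m^k)\le\tau/3^P$ for all large $m$. Theorem 3.1(ii) then gives $q=\Omega(n^k)$.

For any link, an oracle that rounds to the nearest multiple of $\tau$ allows at most $(2/\tau+2)^q$ transcripts for each value of the learner's coins. Success requires this number to be at least $\frac23\binom nP$. Hence $q=\Omega(\log n)$.

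**Upper bound.** Take a schedule of $d_*$-width $k$. For each $i$, with jump $(U,J)$, choose $S\subseteq J$ and an $S$-thin set $N$ such that $|J\setminus S|\le k$ and $\beta_i=|\rho_U(N)|>0$. Fix $0<\tau_0<2^{-P-1}\min_i\beta_i$.

*Case 1: $i\in S$.* For $W\subseteq[n]$, let $\phi_W$ indicate that some injection $\mathbf j:U\to[n]$ has $j_i\in W$ and $(y,x_{\mathbf j})\in N$. If $W$ misses $\operatorname{im}\iota'$, thinness gives $\mathbb E_{\nu^{\iota'}}\phi_W=0$.

One of the probability laws in (2), indexed by some $V$, gives $N$ mass at least $2^{-P}\beta_i$. Thinness forces $i\in V$. Under $\nu^\iota$, this is the law of $(Y,X_{\mathbf j})$ for an injection that agrees with $\iota$ on $V$ and sends $U\setminus V$ outside $\operatorname{im}\iota$. Hence $\mathbb E_{\nu^\iota}\phi_W\ge2^{-P}\beta_i$ whenever $\iota(i)\in W$.

If $\iota'$ omits $\iota(i)$, a uniformly random $W$ has both properties with probability $2^{-P-1}$. By the sampling principle, $O(\log n)$ queries certify $(\iota,i)$ for every $\iota$.

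*Case 2: $i\notin S$.* Color the elements of $[n]$ independently and uniformly with colors in $S\cup\{0\}$. Consider the injections $\mathbf j:U\setminus S\to[n]$ that extend $c$ and use only color $0$. There are at most $n^k$ of them.

Let $\phi_{\mathbf j}$ indicate that $\mathbf j$ has an extension $\mathbf j'$ to $U$ in which $j'_l$ has color $l$ for each $l\in S$ and $(y,x_{\mathbf j'})\in N$. Submit the bounded queries

$$\psi_{\mathbf j}=2^{-P}\prod_{l\in U\setminus S}(1-E_{j_l})\phi_{\mathbf j},$$

where $E_j$ averages the ambient coordinate $x_j$.

With probability at least $(P+1)^{-P}$, the coordinate $\iota(l)$ has color $l$ for $l\in S$ and color $0$ for all other $l\in[P]$. Suppose this happens, and take $\mathbf j=\iota|_{U\setminus S}$. Every allowed extension other than $\iota|_U$ puts an irrelevant coordinate in a thin position. It misses $N$ almost surely, also after any coordinates are resampled.

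Expanding $\psi_{\mathbf j}$ therefore produces the terms of (2) with $V\supseteq S$, evaluated on $N$. The other terms vanish by thinness. Thus

$$\mathbb E_{\nu^\iota}\psi_{\mathbf j}=2^{-P}\rho_U(N).$$

If $\iota'$ omits $\iota(i)=j_i$, the mean is zero because $E_{j_i}\psi_{\mathbf j}=0$. So this query certifies $(\iota,i)$. A constant number of independent colorings, drawn before the interaction, achieves this with probability at least $1-1/(3P)$.

A union bound over $i$ and Lemma 4.2 give a successful learner with $O(n^k+\log n)$ queries. $\square$

## E THE RELATIVE ORACLE

*Proof of Theorem 3.4.* **Lower bound.** Let $\chi$ be the maximum of $1$ and the finite $\chi_U$. Every schedule contains a jump with $d_2\ge k\ge1$. For this jump, either $\rho_U=0$, or $\rho_U$ has a density $L_U$ of norm at most $\chi$ and $|J|\ge k$.

In the second case, $L_U$ is centered in each input. The functions $L_U(y,x_{\iota|_U})$ for the $m^{|J|}$ values of $\iota|_J$ are therefore orthogonal in $L_2(\nu_0)$. Bessel's inequality gives

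$$\mathbb E_{\iota|_J}\Big(\int\phi\,d\rho^\iota_U\Big)^2\le\chi^2m^{-k}\|\phi\|^2_{L_2(\nu_0)}.$$

In both cases the jump is blocked with $\tau_U=2^{-P}\tau$ and $p=4^P\chi^2/(\tau^2m^k)$. Lemma C.1 yields $q/\tau^2\ge m^k/(3\cdot8^P\chi^2)$.

**Upper bound.** Take a schedule of $d_2$-width $k$, and fix $i$ with jump $(U,J)$. Replacing a bounded $g$ by $\prod_{l\in U}(1-E_l)g$ preserves $\int g\,d\rho_U$ and does not increase its $L_2(\rho_y\otimes\mu^U)$ norm. We center every $g$ below in this way. Then $g(Y,X_{\mathbf j})$ has mean $\int g\,d\rho_U$ for $\mathbf j=\iota|_U$, and mean zero when $j_i$ is irrelevant.

If $0<\chi_U<\infty$, fix a bounded $g$ of norm at most one with $\int g\,d\rho_U\ne0$. Query $g(y,x_{\mathbf j})$ for all injections $\mathbf j$ extending $c$. These at most $n^k$ queries certify $(\iota,i)$ at a small constant tolerance.

If $\chi_U=\infty$, the functional $g\mapsto\int g\,d\rho_U$ is unbounded on bounded functions of norm at most one. Otherwise the Riesz representation theorem would supply an $L_2$ density. Choose such a $g$ with $\int g\,d\rho_U\ge3n^P$. With a uniform $W\subseteq[n]$ and independent fair signs, query

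$$\sum_{\mathbf j:\,j_i\in W}\varepsilon_{\mathbf j}\,g(y,x_{\mathbf j}),$$

where the sum is over injections $U\to[n]$. Its norm is at most $n^P$.

Suppose $W$ contains $\iota(i)$ and misses $\operatorname{im}\iota'$. The mean under $\nu^{\iota'}$ is zero. Given the other signs, at least one value of $\varepsilon_{\iota|_U}$ makes the mean under $\nu^\iota$ at least $3n^P$ in magnitude. For $\tau\le1$, the query thus separates the pair with probability at least $2^{-P-2}$. The sampling principle gives a certifying family of size $O(\log n)$. Lemma 4.2 completes the proof. $\square$

## F EXAMPLES

### F.1 Proof of Proposition 3.5

Let $G=\{s+1,\dots,P\}$. If $U\ne[P]$, the sign of an omitted coordinate makes $\operatorname{sign}Y$ independent of $(|Y|,Z_U)$. Since $|Y|$ does not involve $Z_G$, the vector $Z_{U\cap G}$ is independent of $(Y,Z_{U\setminus G})$. Hence no proper subset of $[P]$ that meets $G$ is detectable.

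Let $N$ be the graph of the link over $\{\prod_i z_i\ne0\}$. It is $[s]$-thin. In (2) for $U=[P]$, the law indexed by $V$ gives $N$ mass $0$ if $V\not\supseteq[s]$, mass $1$ if $V=[P]$, and mass $1/2$ otherwise. Thus $\rho_{[P]}(N)=1/2$.

It follows that $\mathrm{BLeap}_1=P$ and $\mathrm{SLeap}_R\le P-s$. Also $\chi_{[P]}=\infty$, so $\mathrm{Width}_R(d_2)=0$.

Under each law in (2), the conditional law of $z_G$ given $(y,z_{[s]})$ is at most $2\mu^G$. Hence $\rho_{[P]}$ vanishes on $i$-thin sets for $i\in G$. In any schedule of finite $d_*$-width, an earliest $i\in G$ has $U_i=[P]$ and $J_i\supseteq G$. Its jump has $d_*\ge P-s$. $\square$

### F.2 Proof of Proposition 3.6

Let $\varsigma_t$ be the image of $(\eta-\mu)\otimes\mu^{A_t}$ under $(e,z)\mapsto(e+\sum_iz_i,z)$. Then

$$\rho=\mu^{P+1}+\frac1D\sum_t\varsigma_t\otimes\mu^{[P]\setminus A_t}.$$

Resampling $z_i$ annihilates the $t$th summand if $i\in A_t$ and fixes it otherwise. So $\rho_{A_t}=\varsigma_t/D$, and all other nonempty components vanish.

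Fix a jump $(A_t,J)$ and put $M=m^{|J|}$. Let $e_\theta(\omega)$ be $y$ minus the sum of the inputs in $\omega[\theta]$. Write $\mathbb E_{\theta,e}$ for expectation when all inputs are uniform and $y$ is chosen so that $e_\theta=e$. Then

$$\int f\,d\lambda_\theta=\frac1D\int\mathbb E_{\theta,e}f\ d(\eta-\mu)(e).$$

Under $\mathbb E_{\theta,e}$, each $e_{\theta'}$ with $\theta'\ne\theta$ is uniform. Averaging over $e\sim\mu$ gives the uniform law on $\Omega$.

Given a soft list $w$, put $v(e)=M^{-1}\sum_\theta\mathbb E_{\theta,e}w_\theta$. Then $|v|\le1$, and Jensen's inequality gives $\int v^2d\mu\le\ell/M$. Hence $\kappa_{A_t,J}(\ell)\le\Phi(\ell/M)/D$.

Conversely, take $v$ admissible for $\Phi(\ell/M)$. Align its sign with $\eta-\mu$, which can only increase its value. Define the soft list

$$w_\theta=\frac{v(e_\theta)}{\sqrt3}\,\mathbf 1\Big\{\sum_{\theta'}v(e_{\theta'})^2\le3\ell\Big\}.$$

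Under $\mathbb E_{\theta,e}$, the terms with $\theta'\neq\theta$ have total mean at most $\ell$, and the remaining term is at most $1\le\ell$. By Markov's inequality, the indicator equals one with probability at least $1/2$. Therefore

$$\kappa_{A_t,J}(\ell)\ge\frac{\Phi(\ell/M)}{2\sqrt3\,D}\ge\frac{\Phi(\ell/M)}{4D}.$$

The function $\Phi$ is nondecreasing. Among schedules using only the sets $A_t$, the least possible $\max_i|J_i|$ is $b\lceil D/R\rceil$ [BJ, Lemma D.5]. This proves the bounds on $\Lambda_R$.

By Corollary 3.2, it remains to evaluate $\Phi$ at $\delta=m^{-k}\le1/4$. Always $\Phi\le2$.

- **No noise.** The choice $v=\mathbf 1_{\{0\}}$ gives $\Phi\ge1$.
- **Uniform noise.** Cauchy–Schwarz gives $\Phi(\delta)\le\sqrt{\delta/\sigma}$. The choice $v=\min\{1,\sqrt{\delta/\sigma}\}\mathbf 1_{[0,\sigma]}$ gives $\Phi(\delta)\ge\frac12\min\{1,\sqrt{\delta/\sigma}\}$.
- **Power-law noise.** The choice $v=\mathbf 1_{[0,\delta]}$ gives $\Phi(\delta)\ge\delta^\alpha-\delta\ge\delta^\alpha/2$. Splitting $\int v\,d\eta$ at $\delta$ and using Cauchy–Schwarz gives

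$$\Phi(\delta)\le\delta^\alpha+\sqrt\delta\,\Big(\int_\delta^1\alpha^2x^{2\alpha-2}dx\Big)^{1/2}+\sqrt\delta\le\Big(2+\frac{\alpha}{\sqrt{1-2\alpha}}\Big)\delta^\alpha.$$

These estimates give the three rows of the table. $\square$
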